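\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sos}{\le_{\mathrm{sos}}}
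\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\begin{document}

\title{Graded Tensor Sandwiches: Noise-Robust Tensor Completion\\
from $\tO(nr+r^2)$ Non-Adaptive Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a non-adaptive sampling strategy and a polynomial-time algorithm that complete a tensor of side $n$, CP-rank $r$ and any fixed order, to any fixed relative accuracy, from $\tO(nr+r^2)$ entries. The noise may be arbitrary, the rank may exceed $n$, and the factors need not be random, generic, incoherent or identifiable. We ask only that the entries not be spiky and that the rank-one terms not nearly cancel. For third-order tensors, the best earlier polynomial-time bound of comparable generality is $\tO(rn^{3/2})$. In our strategy each slice draws its own sampling density from a heavy-tailed distribution, and the denser slices train a kernel that is used to complete the sparser ones. Both terms in the bound are needed, even with adaptive sampling: the first unconditionally, and the second under the tensor PCA conjecture.
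\end{abstract}

\section{Introduction}

Let $d\ge3$, and let $\cT\in\R^{n\times\cdots\times n}$ be an order-$d$ tensor with a CP-decomposition
\begin{equation}\label{eq:cp}
\cT=\sum_{i=1}^r\cT_i,\qquad \cT_i=a_i^{(1)}\circ\cdots\circ a_i^{(d)} .
\end{equation}
We want to estimate $\cT$ from the entries of a noisy copy $\cY=\cT+\cE$ on a set $\Omega\subset[n]^d$ of our choosing. The Tensor Sandwich algorithm of Haselby, Karnik and Iwen \cite{sandwich} shows that a well-chosen $\Omega$ can be nearly as small as the parameter count. It completes a few slices, extracts two factor matrices from them by Jennrich's algorithm, and fills in the other slices by least squares. Its guarantee requires $\cE=0$, $r\le n$, adaptive sampling, and rank conditions on all three factor matrices. We show that for approximate completion none of these is needed, and we determine how many entries an efficient method must read.

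Write $\|\cdot\|_\infty$ for the largest absolute entry. The \emph{nuclear norm} $\|\cT\|_*$ is the least value of $\sum_i\|\cT_i\|_F$ over decompositions \eqref{eq:cp} of any length. The letter $C$ denotes absolute constants that may change from line to line, and $\tO$ hides logarithms and powers of $d$. Let $\mathbb T(n,d,r,\alpha,\kappa)$ be the class of nonzero tensors with a decomposition \eqref{eq:cp} such that
\begin{enumerate}
\item[(a)] $\|\cT\|_\infty\le\alpha\,n^{-d/2}\|\cT\|_F$, and
\item[(b)] $\sum_{i=1}^r\|\cT_i\|_F^2\le\kappa^2\|\cT\|_F^2$.
\end{enumerate}
Our main theorem applies to every bounded tensor, and completion in this class is a special case.

\begin{theorem}\label{thm:main}
Let $d\ge3$, $n\ge2$ and $\eta,\delta\in(0,1/2)$. There are a random set $\Omega\subset[n]^d$, whose law depends only on $n,d,\eta,\delta$, with
\begin{equation}\label{eq:count}
|\Omega|\le d^{C}\Big(\frac n{\eta^2}+\frac1{\eta^4}\Big)\log^9\frac{n}{\eta\delta},
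\end{equation}
and an algorithm running in time polynomial in $n^d$, $1/\eta$ and $\log(1/\delta)$, with the following property. Fix any $\cY$ with $\|\cY\|_\infty\le b$. Given $b$ and the entries of $\cY$ on $\Omega$, the algorithm returns $\hT$ with $\|\hT\|_\infty\le b$ such that, with probability at least $1-\delta$, every tensor $\cT$ satisfies
\begin{equation}\label{eq:oracle}
\|\hT-\cT\|_F^2+\|\hT-\cY\|_F^2\le\|\cT-\cY\|_F^2+\eta\,b\,n^{d/2}\|\cT\|_* .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:cp}
Let $\cT\in\mathbb T(n,d,r,\alpha,\kappa)$, let $\cE$ be any fixed tensor, and let $\varepsilon\in(0,1/2)$. Put $\rho=\alpha^2\kappa^2r/\varepsilon^2$. Given the entry bound $b=\alpha n^{-d/2}\|\cT\|_F$ and $\tO(n\rho+\rho^2)$ non-adaptively chosen entries of $\cT+\cE$, one can compute in polynomial time a tensor $\hT$ that with high probability satisfies
\[
\|\hT-\cT\|_F^2\le\|\cE\|_F^2+\varepsilon\|\cT\|_F^2 .
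\]
\end{corollary}

\begin{proof}
Let $\cY$ be $\cT+\cE$ with its entries clipped to $[-b,b]$, so that $\|\cY-\cT\|_F\le\|\cE\|_F$. By (b), $\|\cT\|_*\le\kappa\sqrt r\,\|\cT\|_F$. Apply Theorem~\ref{thm:main} with $\eta=\rho^{-1/2}$.
\end{proof}

A condition like (a) is unavoidable, since a single spike cannot be found by sampling. Condition (b) holds whenever one factor matrix, or any Khatri--Rao product of factor matrices, has full column rank and least singular value at least $1/\kappa$ after its columns are normalized. It also allows repeated factors and $r\gg n$. For fixed $d,\alpha,\kappa,\varepsilon$, the sample size is $\tO(nr)$ for all $r\le n$, and it remains $o(n^d)$ up to $r=n^{d/2}/\mathrm{polylog}\,n$.

The proof has three stages. First, for $d=3$, we visit the slices in turn and sample each at a random density, where doubling the density halves its probability. The bread and filling of \cite{sandwich} thus become logarithmically many grades, each with the same expected budget. Two estimates of a slice at consecutive densities are compared, and their difference updates a kernel shared by all slices. This takes the place of Jennrich's algorithm, and it approximates $\cY$ in a computable norm that dominates the spectral norm. Second, a regularized cross approximation reduces order $d$ to $d-2$ problems of order three. Third, we return the bounded tensor of least Frobenius norm near that approximation.

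To state the converse, take $d=3$. Call a randomized and possibly adaptive algorithm an \emph{$(n,r)$-completer} if
\begin{equation}\label{eq:completer}
\E\|\hT-\cT\|_F^2\le\|\cY-\cT\|_F^2+n^3/10
\end{equation}
whenever $\|\cY\|_\infty\le1$ and $\cT$ has a decomposition \eqref{eq:cp} with $\sum_i\|\cT_i\|_F^2\le n^3$. Theorem~\ref{thm:main}, with $\eta=1/(20\sqrt r)$ and $\delta=1/(80r)$, gives one that reads $\tO(nr+r^2)$ entries. We use the following standard hardness assumption; see \cite{rm,hss,kwb,bb,bh} for the problem and the evidence.

\medskip\noindent\textbf{Tensor PCA conjecture.}
\emph{Let $\cX$ be the outer product of three independent uniform vectors in $\{\pm1\}^m$, and let $\cZ$ have independent standard Gaussian entries. Fix $c>0$ and let $\beta=\beta(m)\le m^{-3/4-c}$. No randomized polynomial-time test, given $\beta$, distinguishes $\beta\cX+\cZ$ from $\cZ$ with advantage bounded away from zero for infinitely many $m$.}

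\begin{theorem}\label{thm:lower}
Let $n$ range over the powers of two.
\begin{enumerate}
\item[(i)] If $r$ divides $n$, every $(n,r)$-completer reads at least $0.9\,nr$ entries in the worst case.
\item[(ii)] Fix $a\in[1,3/2]$ and $\gamma\in(0,1]$, and let $r=\lfloor n^a\rfloor$. Under the tensor PCA conjecture, no polynomial-time algorithm that reads at most $r^{2-\gamma}$ entries is an $(n,r)$-completer for all large $n$.
\end{enumerate}
\end{theorem}

Under the conjecture, then, $nr+r^2$ gives the exact sample exponent of efficient noise-robust completion for all $r\le n^{3/2}$, and adaptivity does not improve it.

\subsection{Related Work}

The algorithm of \cite{sandwich} recovers a noiseless third-order tensor from $\mathcal O(nr\log^2r)$ adaptive samples. That paper asks for a non-adaptive version, an extension to higher order, and guarantees under noise. Its sequel \cite{deli} treats order $d$ and gives a non-adaptive bound of $\mathcal O(dnr^2\log n+nr\log^2n)$, but its theorems still need exact data and two factor matrices of full column rank. Theorem~\ref{thm:main} addresses all three questions at once. It does not subsume these results, which are exact and also return the factors.

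Other sampling designs work with the subspaces spanned by the factors and pay more in the rank. The adaptive method of \cite{ks} uses $\tO(nr^{d-1/2})$ entries, and the Cross scheme \cite{cross} uses $\mathcal O(nr+r^3)$ for $d=3$. The recent wedge sampling scheme \cite{wedge} is non-adaptive and tolerates Gaussian noise. Its guarantee for the subspace step takes on the order of $nr^2\log n$ samples, times factors depending on coherence and condition number. For $d=3$, none of these bounds is below $n^3$ once $r\ge n$.

Closest to ours in generality is the theorem of Barak and Moitra \cite{bm}, which also allows worst-case overcomplete factors and noise, and also gives approximate recovery. It uses $\tO(rn^{3/2})$ uniform samples and measures the average absolute error. By choosing the samples we save a factor of $\sqrt n$ for $r\le n$, and of $n^{3/2}/r$ beyond that. With uniform samples, \cite{kp} completes random overcomplete tensors exactly from $\tO(rn^{3/2})$ entries, and \cite{fr} obtains excess squared error $\tO(r^2n^{3/2}/|\Omega|)$ against orthogonal tensors. The atomic-norm and max-quasinorm estimators of \cite{gpy,hz} need only linearly many samples in $n$, but are not known to be efficiently computable. Approximating a bounded array in a weak norm from samples goes back to Frieze and Kannan \cite{fk}.

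We borrow several tools. The rearrangement in \eqref{eq:G} is the usual device for odd-order tensors \cite{bm,hss}. The kernel update is a form of matrix multiplicative weights \cite{trw,ak}, and its random levels come from multilevel Monte Carlo \cite{giles,rg}. We also use truncated matrix means \cite{minsker} and ideas from cross approximation \cite{ot,sav,cd}. The main new ingredient is the splitting in Lemma~\ref{lem:gain}. It makes the variance of an update inversely proportional to the number of entries spent on it, with no polynomial dependence on the dimension.

\section{Proof of Theorem~\ref{thm:main}}

Call an array with $N$ entries \emph{flat} if each entry is at most $N^{-1/2}$ in absolute value. We rescale so that $bn^{d/2}=1$, which makes $\cY$ flat. An unmarked $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. We treat eigendecompositions and convex programs as exact, and discuss precision in Remark~\ref{rem:precision}.

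\subsection{A computable substitute for the spectral norm}

For $\cW\in\R^{n_1\times\cdots\times n_d}$ with $d\ge2$, let $W_{[e]}$ be the unfolding whose rows are indexed by the first $e$ modes. Let $\cK$ be the set of positive semidefinite matrices of trace one, indexed by $[n_1]\times\cdots\times[n_{d-1}]$, that are unchanged when the row and column indices of any single mode are exchanged. Define
\[
\|\cW\|_\diamond^2=\max_{\Sigma\in\cK}\ \tr\big(W_{[d-1]}^T\Sigma\, W_{[d-1]}\big).
\]
This is a norm, and it is computed by a semidefinite program.

For $x=x_1\otimes\cdots\otimes x_{d-1}$ put $\cW(x)=W_{[d-1]}^Tx$. Write $f\sos g$ if $g-f$ is a sum of squares of multilinear forms in $x_1,\dots,x_{d-1}$. The matrices with the above exchange symmetries are spanned by the $xx^T$, and $\cK$ contains a multiple of the identity. Semidefinite duality therefore gives, for $c\ge0$,
\begin{equation}\label{eq:dual}
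\|\cW\|_\diamond\le c\iff\|\cW(x)\|^2\sos c^2\|x\|^2 .
\end{equation}

\begin{lemma}\label{lem:norm}
Let $1\le e\le d-1$.
\begin{enumerate}
\item[(i)] $\ip{\cW}{\cT}\le\|\cW\|_\diamond\|\cT\|_*$ for every $\cT$.
\item[(ii)] $\|\cW\|_\diamond\le\|W_{[e]}\|$.
\item[(iii)] If $W_{[e]}=U_{[e]}V_{[1]}$ for tensors $\cU,\cV$ of orders $e+1$ and $d-e+1$, then $\|\cW\|_\diamond\le\|\cU\|_\diamond\|\cV\|_\diamond$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $xx^T\in\cK$ for every unit product vector $x$. For the rest write $x=u\otimes y$, where $u=x_1\otimes\cdots\otimes x_e$ and $y=1$ if $e=d-1$. Split $v=W_{[e]}^Tu$ into blocks $v_k$ according to the last index. Lagrange's identity gives
\[
\|\cW(x)\|^2=\sum_k\ip{v_k}{y}^2\sos\|v\|^2\|y\|^2\sos\|W_{[e]}\|^2\|x\|^2,
\]
which is (ii). In (iii) we have $\cW(x)=\cV(\cU(u)\otimes y)$. Substituting $\cU(u)$ for the first variable of a multilinear form leaves it multilinear. So \eqref{eq:dual} gives
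\[
\|\cW(x)\|^2\sos\|\cV\|_\diamond^2\|\cU(u)\|^2\|y\|^2\sos\|\cV\|_\diamond^2\|\cU\|_\diamond^2\|x\|^2.\qedhere
\]
\end{proof}

\subsection{Estimating one slice with a given kernel}

In this subsection and the next, $d=3$. Fix $D=2^h\ge\max(n_1,n_2,2)$ and a \emph{kernel} $\Sigma\in\cK$. For $W\in\R^{n_1\times n_2}$ put $q_\Sigma(W)=\vect(W)^T\Sigma\vect(W)$.

Let $\rho_1,\rho_2$ be the partial traces of $\Sigma$, defined by $\ip{\rho_1}{B}=\ip{\Sigma}{B\otimes I}$ and $\ip{\rho_2}{B}=\ip{\Sigma}{I\otimes B}$. Both are positive semidefinite with trace one. For $0\le u<h$, let $P_u$ and $Q_u$ be the spectral projections of $\rho_1$ and $\rho_2$ for the eigenvalues greater than $2^{-u}$. Let $P_h$ and $Q_h$ be the identities. Then $P_0$ and $Q_0$ vanish, and $P_u,Q_u$ have rank at most $2^u$. Telescoping gives
\[
I=\sum_{u=1}^h\big[(P_u-P_{u-1})\otimes Q_u+P_{u-1}\otimes(Q_u-Q_{u-1})\big].
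\]
Call these $2h$ mutually orthogonal projections \emph{pieces}, and give the two with index $u$ the \emph{size} $2^u$. Every piece $\pi=P\otimes Q$, of size $p_\pi\le D$, satisfies
\begin{equation}\label{eq:piece}
\operatorname{rank}P,\ \operatorname{rank}Q\le p_\pi,\qquad
\min\big(\|P\rho_1P\|,\|Q\rho_2Q\|\big)\le2/p_\pi .
\end{equation}
Put $W_\pi=PWQ$, and define a seminorm by
\[
[W]_\Sigma^2=\max\Big\{\sum_\pi q_\Sigma(W_\pi),\ \max_\pi\frac{\|W_\pi\|^2}{p_\pi}\Big\}.
\]
Finally, define the symmetric matrices
\begin{equation}\label{eq:G}
G(W)_{(i,j),(i',j')}=W_{ij'}W_{i'j},\qquad G_\Sigma(W)=\sum_\pi G(W_\pi).
\end{equation}

\begin{lemma}\label{lem:gain}
The matrix $G=G_\Sigma(W)$ satisfies
\[
\|G\|\le D[W]_\Sigma^2,\qquad \ip{\Sigma}{G}\le[W]_\Sigma^2,\qquad
\ip{\Sigma}{G^2}\le2[W]_\Sigma^2\|W\|_F^2 .
\]
Moreover, $q_{\Sigma'}(W)\le2h\ip{\Sigma'}{G}$ for every $\Sigma'\in\cK$.
\end{lemma}

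\begin{proof}
The symmetry defining $\cK$ gives $\ip{\Sigma'}{G(W_\pi)}=q_{\Sigma'}(W_\pi)$ for every $\Sigma'\in\cK$. This proves the second inequality. It also proves the last claim, by Cauchy--Schwarz applied to $W=\sum_\pi W_\pi$.

Next, $G(W)(x\otimes y)=Wy\otimes W^Tx$. Hence $G(W)^2=WW^T\otimes W^TW$ and $\|G(W)\|=\|W\|^2$. The same formula shows that $G(W_\pi)=\pi G(W_\pi)\pi$, so $G$ is block diagonal with respect to the pieces. Thus $\|G\|=\max_\pi\|W_\pi\|^2\le D[W]_\Sigma^2$, and $G^2=\sum_\pi G(W_\pi)^2$. Bound either Kronecker factor of $G(W_\pi)^2$ by $\|W_\pi\|^2I$ and use \eqref{eq:piece}:
\[
\ip{\Sigma}{G(W_\pi)^2}\le\|W_\pi\|^2\min\big\{\ip{\rho_1}{W_\pi W_\pi^T},\ip{\rho_2}{W_\pi^TW_\pi}\big\}
\le\frac{2\|W_\pi\|^2}{p_\pi}\|W_\pi\|_F^2 .
\]
Summing over $\pi$ gives the third inequality.
\end{proof}

\begin{lemma}\label{lem:slice}
Let $Y\in\R^{n_1\times n_2}$ be flat and let $\zeta\in(0,1/2)$. From the entries of $Y$ at $M$ independent uniform positions, one can compute in polynomial time a matrix $X$ with $\|X\|_F\le1$ such that, with probability at least $1-\zeta$,
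\[
[Y-X]_\Sigma^2\le C\log(D/\zeta)/M .
\]
\end{lemma}

\begin{proof}
Put $\omega=\log(D/\zeta)$. Let $V$ be a random matrix of rank at most one, with both dimensions at most $D^2$, such that $\|\E VV^T\|,\|\E V^TV\|\le v$. Let $V'$ equal $V$ if $\|V\|\le t:=\sqrt{vM/\omega}$, and $0$ otherwise. For unit vectors $x,y$, the rank condition gives $|x^TVy|\,\|V\|=\|V^Tx\|\,\|Vy\|$. Therefore
\[
|x^T\E(V-V')y|\le t^{-1}\E\,\|V^Tx\|\,\|Vy\|\le v/t=\sqrt{v\omega/M}.
\]
By the matrix Bernstein inequality \cite{tropp}, the mean of $M$ independent copies of $V'$ is within $C(\sqrt{v\omega/M}+t\omega/M)$ of $\E V'$, except with probability $\zeta/(2h+1)$. This truncated mean is then within $C\sqrt{v\omega/M}$ of $\E V$.

Let $(i,j)$ be a uniform position. For a piece $\pi=P\otimes Q$, take $V=n_1n_2Y_{ij}Pe_ie_j^TQ$. Its mean is $Y_\pi$. Flatness gives $\E VV^T\preceq\operatorname{rank}(Q)P$ and $\E V^TV\preceq\operatorname{rank}(P)Q$, so we may take $v=p_\pi$. Call the truncated mean $\widehat V_\pi$.

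Now put $\bar\Sigma=\sum_\pi\pi\Sigma\pi$, which has trace one, and take the vector $V=n_1n_2Y_{ij}\bar\Sigma^{1/2}(e_i\otimes e_j)$. Its mean is $\bar\Sigma^{1/2}\vect(Y)$ and $\E\|V\|^2\le1$, so we may take $v=1$. Call the truncated mean $\widehat V_0$.

Let $X$ minimize the convex function
\[
\psi(X)=\max\Big\{\|\bar\Sigma^{1/2}\vect(X)-\widehat V_0\|,\ \max_\pi p_\pi^{-1/2}\|X_\pi-\widehat V_\pi\|\Big\}
\]
over $\|X\|_F\le1$. The matrix $Y$ is feasible, so $[Y-X]_\Sigma\le\psi(X)+\psi(Y)\le2\psi(Y)$. By a union bound, $\psi(Y)\le C\sqrt{\omega/M}$ with probability at least $1-\zeta$.
\end{proof}

\subsection{Learning the kernel from a graded sandwich}

Let $\cY\in\R^{n_1\times n_2\times n_3}$ be flat, and let $s\ge2$ be an integer. Let $D=2^h$ be the least power of two that is at least $\max(n_1,n_2,n_3,s)$, and let $\tau$ be the least multiple of $n_3$ that is at least $D$. Thus $D\le\tau<2D$. Put $L=\log(D/\delta)$, and $M_\ell=2^\ell s$ for $0\le\ell\le h$. We use Lemma~\ref{lem:slice} with $\zeta=\delta/(3\tau(h+1))$ and write its bound as $\lambda/M$, where $1\le\lambda\le CL$. For symmetric $H$ define
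\begin{equation}\label{eq:Phi}
\Phi(H)=\max_{\Sigma\in\cK}\big\{\ip{\Sigma}{H}-\tr(\Sigma\log\Sigma)\big\}.
\end{equation}

\begin{algo}[Graded Sandwich]\label{alg:main}
For $t\in[\tau]$, let $Y_t$ be the flat matrix $\sqrt{n_3}\,\cY_{:,:,k}$, where $k\equiv t\pmod{n_3}$.

\smallskip\noindent\emph{Sampling phase.} Independently for each $t$, draw $M_h$ independent uniform positions in $[n_1]\times[n_2]$ and an independent level $\ell_t$. The level equals $\ell\in[h]$ with probability $2^{-\ell}$, and equals $0$ with the remaining probability $2^{-h}$. Read $Y_t$ at the first $M_{\ell_t}$ positions only.

\smallskip\noindent\emph{Kernel phase.} Set $H_0=0$. For $t=1,\dots,\tau$:
\begin{enumerate}
\item Let $\Sigma_t$ be the maximizer in \eqref{eq:Phi} for $H=H_{t-1}$.
\item Let $X_{t,\ell}$ denote the estimate of $Y_t$ from Lemma~\ref{lem:slice}, using $\Sigma_t$ and the first $M_\ell$ positions. For $\ell\ge1$ define
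\[
W_{t,\ell}=X_{t,\ell}-X_{t,\ell-1},\qquad A_{t,\ell}=\frac{M_\ell}{12\lambda D}\,G_{\Sigma_t}(W_{t,\ell}),
\]
except that $A_{t,\ell}$ is reset to $0$ if $[W_{t,\ell}]^2_{\Sigma_t}>6\lambda/M_\ell$. Put $A_{t,0}=0$.
\item Compute $X_{t,0}$ and $A_t:=A_{t,\ell_t}$, and set $H_t=H_{t-1}+A_t+A_t^2$.
\end{enumerate}

\noindent\emph{Output.} Let $\sqrt{n_3}\,\widetilde\cY_{:,:,k}$ be the average of $X_{t,0}$ over $t\equiv k\pmod{n_3}$.
\end{algo}

The quantities with $\ell>\ell_t$ depend on unread entries. They are never computed, but they appear in the analysis.

\begin{proposition}\label{prop:three}
With probability at least $1-\delta$, Algorithm~\ref{alg:main} reads at most $CLDs$ entries and $\|\widetilde\cY-\cY\|_\diamond^2\le CL^4/s$.
\end{proposition}

\begin{proof}
\emph{Step 1: the number of entries.} Let $N=\sum_tM_{\ell_t}$. The ratio $N/(Ds)$ is a sum of independent variables in $[0,1]$, and its mean is at most $2(h+1)$. By the Chernoff bound, $N\le CLDs$ with probability at least $1-\delta/3$.

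\emph{Step 2: the potential stays small.} Since $\|W_{t,\ell}\|_F\le2$, Lemma~\ref{lem:gain} and the reset rule ensure that, always,
\begin{equation}\label{eq:A}
\|A_{t,\ell}\|\le\frac12,\qquad\ip{\Sigma_t}{A_{t,\ell}}\le\frac1{2D},\qquad
\ip{\Sigma_t}{A_{t,\ell}^2}\le\frac{M_\ell}{3\lambda D^2}.
\end{equation}
The maximizer $\Sigma_t$ is positive definite, because $\cK$ contains a positive definite matrix and $-x\log x$ has infinite slope at $0$. Its first-order optimality condition reads
\[
\ip{\Sigma}{H_{t-1}}\le\Phi(H_{t-1})+\ip{\Sigma}{\log\Sigma_t}\qquad(\Sigma\in\cK).
\]
Put $F=A_t+A_t^2$. The Gibbs variational principle and the Golden--Thompson inequality now give
\[
\Phi(H_t)-\Phi(H_{t-1})\le\log\tr e^{\log\Sigma_t+F}\le\log\ip{\Sigma_t}{e^F}\le\ip{\Sigma_t}{A_t+3A_t^2}.
\]
The last step uses $e^{a+a^2}\le1+a+3a^2$ for $|a|\le1/2$. Sum over $t$, using \eqref{eq:A} and $\Phi(0)\le2\log D$. Since $s\le D$, on the event of Step 1 we get
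\begin{equation}\label{eq:pot}
\Phi(H_\tau)\le2\log D+1+N/D^2\le CL .
\end{equation}

\emph{Step 3: from the levels drawn to all levels.} Condition on all the positions, read or not. Then every $A_{t,\ell}$ is determined by $\ell_1,\dots,\ell_{t-1}$. Let $\E_t$ denote expectation over $\ell_t$, and put $\bar A_t=\E_tA_t=\sum_{\ell=1}^h2^{-\ell}A_{t,\ell}$. Since $e^{-a-a^2}\le1-a$ for $|a|\le1/2$,
\[
\log\E_te^{-A_t-A_t^2}\preceq\E_te^{-A_t-A_t^2}-I\preceq-\bar A_t .
\]
Lieb's theorem implies $\E\tr e^{B+R}\le\tr e^{B+\log\E e^R}$ for fixed symmetric $B$ and random symmetric $R$ \cite{tropp}. Hence $\tr\exp(\sum_{t'\le t}\bar A_{t'}-H_t)$ is a supermartingale, with initial value at most $D^2$. By Markov's inequality, with probability at least $1-\delta/3$,
\[
\sum_t\bar A_t\preceq H_\tau+\log(3D^2/\delta)\,I .
\]
Entropy is nonnegative, so $\ip{\Sigma}{H_\tau}\le\Phi(H_\tau)$ on $\cK$. With \eqref{eq:pot} this yields
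\begin{equation}\label{eq:all}
\sum_t\ip{\Sigma}{\bar A_t}\le CL\qquad\text{for every }\Sigma\in\cK .
\end{equation}

\emph{Step 4: telescoping.} The positions drawn at time $t$ are independent of $\Sigma_t$. By Lemma~\ref{lem:slice}, with probability at least $1-\delta/3$ we have $[Y_t-X_{t,\ell}]_{\Sigma_t}^2\le\lambda/M_\ell$ for all $t$ and $\ell$. Assume this and the two earlier events. As $(1+\sqrt2)^2<6$, no reset occurs, and so
\[
\bar A_t=\frac s{12\lambda D}\sum_{\ell=1}^hG_{\Sigma_t}(W_{t,\ell}).
\]
Fix $\Sigma\in\cK$. The last claim of Lemma~\ref{lem:gain}, together with \eqref{eq:all} and $\tau\ge D$, gives
\[
\frac1\tau\sum_t\sum_{\ell=1}^hq_\Sigma(W_{t,\ell})\le\frac{Ch\lambda L}s .
\]
At the top level, the first and last claims of that lemma give
\[
q_\Sigma(Y_t-X_{t,h})\le2hD\lambda/M_h=2h\lambda/s .
\]
Now $Y_t-X_{t,0}=(Y_t-X_{t,h})+\sum_{\ell=1}^hW_{t,\ell}$. By the convexity of $q_\Sigma$ and Cauchy--Schwarz,
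\[
\sum_kq_\Sigma\big((\cY-\widetilde\cY)_{:,:,k}\big)\le\frac1\tau\sum_tq_\Sigma(Y_t-X_{t,0})
\le\frac{C(h+1)h\lambda L}s\le\frac{CL^4}s .
\]
Maximizing over $\Sigma\in\cK$ finishes the proof.
\end{proof}

Let $\theta\in(0,1/2)$, and suppose that all three sides are at most $n'$. Taking $s=\lceil C\theta^{-2}\log^4(n'/(\theta\delta))\rceil$ gives $\|\widetilde\cY-\cY\|_\diamond\le\theta$ from at most
\begin{equation}\label{eq:three}
C\big(n'\theta^{-2}+\theta^{-4}\big)\log^9\frac{n'}{\theta\delta}
\end{equation}
entries, with probability at least $1-\delta$.

\subsection{Reducing order $d$ to order three}

Let $Y\in\R^{p\times q}$ be flat. Let $S_1$ have $m$ independent rows $\sqrt{p/m}\,e_i^T$ with $i$ uniform in $[p]$. Define $S_2$ independently in the same way for $[q]$. The sampled columns $U=YS_2^T$ and the sampled rows $V=S_1Y$ are flat matrices. For $\theta\in(0,1]$ put
\[
F=S_1YS_2^T,\qquad Z=(F^TF+\theta^2I)^{-1}F^T=F^T(FF^T+\theta^2I)^{-1},
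\]
so that $\|Z\|\le1/(2\theta)$.

\begin{lemma}\label{lem:cross}
If $m\ge C\theta^{-2}\log((p+q+m)/\zeta)$, then with probability at least $1-\zeta$,
\[
\|UZ\|\le\sqrt2,\qquad\|ZV\|\le\sqrt2,\qquad\|Y-UZV\|\le7\theta .
\]
\end{lemma}

\begin{proof}
Let $v$ be a random vector of dimension at most $p+q+m$ with $\|v\|\le3$. Let $R=\E vv^T$, and let $\widehat R$ be the mean of $m$ independent copies of $vv^T$. The matrix $(R+\theta^2I)^{-1/2}(vv^T+\theta^2I)(R+\theta^2I)^{-1/2}$ has mean $I$ and norm at most $10\theta^{-2}$. By the matrix Chernoff bound \cite{tropp}, with probability at least $1-\zeta/4$,
\begin{equation}\label{eq:cher}
R\preceq2(\widehat R+\theta^2I),\qquad\widehat R\preceq2(R+\theta^2I).
\end{equation}
Apply this to the rescaled rows of $Y$, to the rescaled rows of $U$ given $S_2$, and to the rescaled columns of $V$ given $S_1$. We obtain
\[
Y^TY\preceq2(V^TV+\theta^2I),\quad U^TU\preceq2(F^TF+\theta^2I),\quad VV^T\preceq2(FF^T+\theta^2I).
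\]
The last two give $\|UZ\|,\|ZV\|\le\sqrt2$, and also
\[
\|V-FZV\|=\theta^2\|(FF^T+\theta^2I)^{-1}V\|\le\sqrt2\,\theta .
\]
Put $B=Y(V^TV+\theta^2I)^{-1}V^T$ and $E=Y-BV=\theta^2Y(V^TV+\theta^2I)^{-1}$. The bound on $Y^TY$ gives $\|B\|\le\sqrt2$ and $\|E\|\le\sqrt2\,\theta$. That bound and $E$ depend only on $S_1$. When it holds, the columns of $\sqrt q\,E$ have norm at most $1+\sqrt2$. A fourth use of \eqref{eq:cher} therefore gives $\|ES_2^T\|\le\sqrt6\,\theta$. Since $U=BF+ES_2^T$,
\[
Y-UZV=E+B(V-FZV)-ES_2^TZV .
\]
The right side has norm at most $(\sqrt2+2+\sqrt{12})\theta\le7\theta$.
\end{proof}

Now let $\cY$ be flat of order $d\ge4$, and apply the lemma to $Y=Y_{[e]}$ with $e=\lfloor d/2\rfloor$. Regard $U$ as a flat tensor of order $e+1$ whose last mode has size $m$. Regard $V$ as a flat tensor of order $d-e+1$ whose first mode has size $m$. Read the $m^2$ entries of $F$. Recursively, with fresh randomness, find $\widetilde U$ and $\widetilde V$ within $\theta$ of these two tensors in $\|\cdot\|_\diamond$. Return the tensor $\widetilde\cY$ with unfolding $\widetilde UZ\widetilde V$. Its error is
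\[
(UZV-Y)+(\widetilde U-U)ZV+UZ(\widetilde V-V)+(\widetilde U-U)Z(\widetilde V-V).
\]
By Lemma~\ref{lem:cross} and parts (ii) and (iii) of Lemma~\ref{lem:norm},
\[
\|\widetilde\cY-\cY\|_\diamond\le\big(7+2\sqrt2+\tfrac12\big)\theta\le11\theta .
\]

Each step splits the number $d-2$ into its floor and ceiling halves. The recursion thus has $d-2$ leaves of order three, $d-3$ internal nodes, and depth $g=\lceil\log_2(d-2)\rceil$. Run Algorithm~\ref{alg:main} at the leaves with accuracy $\theta_0=11^{-g}\eta/8\ge d^{-C}\eta$. At a node of height $i\ge1$ use $\theta=11^{i-1}\theta_0$. Allow each node failure probability $\delta/(2d)$.

New modes occur only in the first and last positions, so every tensor in the recursion has at most $m^2n^d$ entries. Hence $m=\lceil d^C\eta^{-2}\log(n/(\eta\delta))\rceil$ suffices in Lemma~\ref{lem:cross}. With probability at least $1-\delta$ we then have
\begin{equation}\label{eq:weak}
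\|\widetilde\cY-\cY\|_\diamond\le\eta/8,
\end{equation}
and \eqref{eq:three} with $n'=\max(n,m)$ shows that the number of entries read obeys \eqref{eq:count}. Their positions are functions of the random draws alone, so the design is non-adaptive. If the draws would exceed \eqref{eq:count}, we take $\Omega=\emptyset$ and return $0$. This case is already part of the failure event.

\subsection{Completing the tensor}

Let $\hT$ be the element of least Frobenius norm in the convex set
\[
\{\cX:\ \cX\text{ is flat and }\|\cX-\widetilde\cY\|_\diamond\le\eta/4\},
\]
or $0$ if the set is empty. When \eqref{eq:weak} holds, $\cY$ belongs to this set. Minimality then gives $\ip{\hT}{\cY-\hT}\ge0$, and the triangle inequality gives $\|\cY-\hT\|_\diamond\le\eta/2$. By Lemma~\ref{lem:norm}(i), every $\cT$ satisfies
\begin{equation}\label{eq:last}
\|\hT-\cT\|_F^2+\|\hT-\cY\|_F^2-\|\cT-\cY\|_F^2=2\ip{\cY-\hT}{\cT-\hT}\le2\ip{\cY-\hT}{\cT}\le\eta\|\cT\|_* .
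\end{equation}
Undoing the scaling gives \eqref{eq:oracle}. The whole procedure consists of polynomially many eigendecompositions and convex programs, each of polynomial size. This proves Theorem~\ref{thm:main}.\qed

\begin{remark}\label{rem:precision}
The ellipsoid method solves each convex program to accuracy $\xi$ in time polynomial in its size and $\log(1/\xi)$. These errors do not compound. Lemmas~\ref{lem:gain} and~\ref{lem:slice} hold for every kernel in $\cK$, so replacing $\Sigma_t$ by a point of $\cK$ within $1/\tau$ in trace norm adds only $\mathcal O(1)$ to \eqref{eq:pot}. Minimizing $\psi$ to accuracy $M^{-1/2}$ changes only a constant. The last program adds to \eqref{eq:oracle} a term that can be made exponentially small.
\end{remark}

\begin{remark}
Independent noise is averaged away. Suppose that $\cY=\cT+\cE$, that $\|\cY\|_\infty\le b$, and that $\cE$ has independent mean-zero entries. Write $\|\hT-\cT\|_F^2=\ip{\cY-\hT}{\cT-\hT}+\ip{\cE}{\hT-\cT}$. The first term is controlled by \eqref{eq:last}, and unread entries contribute nothing to the mean of the second. Hence
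\[
\E\|\hT-\cT\|_F^2\le\tfrac12\eta\,b\,n^{d/2}\|\cT\|_*+2b^2\,\E|\Omega|+4\delta b^2n^d .
\]
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}

In this section, inner products and norms of tensors are averages over the entries, so a tensor of signs has norm one. Let $N\ge1$ bound the number of entries read.

\subsection{The term $nr$}

Take independent uniform signs $\sigma_{i,u}$ for $i\in[n]$ and $u\in[r]$, and let $\cY_{ijk}=\cT_{ijk}=\sigma_{i,\lceil jr/n\rceil}$. This is a sum of $r$ rank-one tensors with disjoint supports, so \eqref{eq:completer} applies. Each entry read reveals one sign, and the other signs remain uniform. Hence $1-N/(nr)\le\E\|\hT-\cT\|^2\le1/10$, which proves (i).

\subsection{The term $r^2$}

Suppose that a polynomial-time completer has $N\le r^{2-\gamma}$. We hide the tensor PCA spike among $r-1$ components of our own. The completed tensor must correlate with the spike. Because it was computed from few entries, the average of many runs has small norm, and this makes the correlation detectable.

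\emph{Preparation.} Let $m$ be the largest power of two with $m^6\le r^{4-\gamma/2}$. Put $\beta=10/\sqrt r$ and $p=N/m^3$. For large $n$, the number $m$ divides $n$, we have $r\le m^2$, and $\beta\le m^{-3/4-c}$ for some $c=c(\gamma)>0$. Also
\begin{equation}\label{eq:small}
p\,m^{-3}\log m=o(r^{-2}).
\end{equation}
We obtain an $(m,r)$-completer by repeating each index $n/m$ times and averaging the output over the repetitions. We also apply independent uniform permutations to the three modes of its input, and a uniform global sign, and undo them on its output. This preserves \eqref{eq:completer} and the bound $N$. Taking $\cT=0$ in \eqref{eq:completer} shows that $\E\|\hT\|^2\le1.1$ for every input.

\emph{The test.} Let $\cG$ be either $\beta\cX+\cZ$ or $\cZ$. As in \cite{bbh}, draw a standard Gaussian tensor $\cZ'$ and form $\cG_1=(\cG+\cZ')/\sqrt2$ and $\cG_2=(\cG-\cZ')/\sqrt2$. Their noise parts are independent and standard Gaussian.

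One \emph{run} draws a standard Gaussian tensor $\cZ''$ and independent tensors $\cX_2,\dots,\cX_r$ distributed as $\cX$. It sets $\cG_3=(\cG_1+\cZ'')/\sqrt2$ and applies the completer to
\[
\cY=\operatorname{clip}_{[-1,1]}\Big(\frac{\cG_3}{10}+\frac1{2\sqrt r}\sum_{i=2}^r\cX_i\Big).
\]
Let $\cH$ be the average output of $m^3$ runs, independent given $\cG_1$. The test reports a spike if
\[
\|\cH\|^2>p\log m\qquad\text{or}\qquad\ip{\cH}{\cG_2}>\frac1{4r}.
\]
The noise in $\cG_2$ is independent of $(\cH,\cX)$. It contributes to $\ip{\cH}{\cG_2}$ a centered Gaussian of variance $\|\cH\|^2/m^3$. When the first condition fails, this variance is $o(r^{-2})$ by \eqref{eq:small}.

\emph{With a spike.} Put $\cX_1=\cX$ and $\cT=(2\sqrt r)^{-1}\sum_{i=1}^r\cX_i$. Then $\cY$ is obtained by adding independent Gaussian noise of variance $1/100$ to $\cT$ and clipping. Each entry of $\cT$ has second moment $1/4$ and fourth moment at most $3/16$. Since $(|t|-1)_+\le t^2/4$,
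\[
\E\|\cY-\cT\|^2\le2\Big(\frac1{100}+\frac3{256}\Big)<\frac1{20}.
\]
So \eqref{eq:completer} gives $\E\|\hT-\cT\|^2\le3/20$, and hence $\E\ip{\hT}{\cT}\ge1/20$. The variables $u_i=\ip{\hT}{\cX_i}$ are exchangeable, so $\E u_1\ge1/(10\sqrt r)$.

Let $\Gamma$ be the Gram matrix of $\cX_1,\dots,\cX_r$. Sorting closed walks of length four by their number of distinct indices gives
\[
\E\tr(\Gamma-I)^4\le r^4m^{-9}+2r^3m^{-6}+27r^2m^{-6}\le C .
\]
Thus $\E\sum_iu_i^2\le1.1\,\E\|\Gamma\|\le C$, and $\E u_1^2\le C/r$. The average $\ip{\cH}{\cX}$ has the same mean as $u_1$ and no larger second moment. By the Paley--Zygmund inequality, it exceeds $1/(20\sqrt r)$ with probability at least an absolute constant $c_0>0$. On that event the spike contributes $\beta\ip{\cH}{\cX}/\sqrt2>1/(3r)$ to $\ip{\cH}{\cG_2}$. The test therefore reports a spike with probability at least $c_0-o(1)$.

\emph{Without a spike.} It suffices to show that $\E\|\cH\|^2\le4p$, since each condition of the test then adds $o(1)$ to its error probability. We adapt the revealment argument of Schramm and Steif \cite{ss}.

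The law of $\cY$ is invariant under negation and under permutations within each mode. Because we symmetrized the completer, $\E\hT=0$, and each position lies in the set $J$ of positions read with probability at most $p$. Expand $f(\cG_3)=\E[\hT\mid\cG_3]$ in Hermite polynomials. For $S\subset[m]^3$, let $f_S$ collect the terms that involve exactly the entries in $S$. Then $f_\emptyset=0$.

Fix $k\ge1$ and put $g=\sum_{|S|=k}f_S$. Let $\mathcal F$ be generated by $\cX_2,\dots,\cX_r$, the completer's random choices, and the entries of $\cG_3$ on $J$. Given $\mathcal F$, the unread entries are still independent standard Gaussians. As functions of those entries, the $f_S$ with $|S|=k$ and $S\cap J=\emptyset$ have mean zero and are orthogonal to each other and to the remaining terms of $g$. So the conditional variance of $g$ is at least the sum of $\E\|f_S\|^2$ over these $S$. It follows that
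\[
\E\big\|\E[g\mid\mathcal F]\big\|^2\le\sum_{|S|=k}\Pr(S\cap J\ne\emptyset)\,\E\|f_S\|^2\le kp\,\E\|g\|^2 .
\]
Since $\hT$ is $\mathcal F$-measurable,
\[
\E\|g\|^2=\E\ip{\hT}{g}=\E\ip{\hT}{\E[g\mid\mathcal F]}\le\big(1.1\,kp\,\E\|g\|^2\big)^{1/2}.
\]
Hence $\E\|g\|^2\le1.1\,kp$. Conditioning on $\cG_1$ multiplies Hermite coefficients of degree $j$ by $2^{-j/2}$, and every term of $g$ has degree at least $k$. Therefore
\[
\E\big\|\E[\hT\mid\cG_1]\big\|^2\le1.1\,p\sum_{k\ge1}k2^{-k}=2.2\,p .
\]
Averaging $m^3$ runs gives $\E\|\cH\|^2\le2.2\,p+1.1\,m^{-3}\le4p$.

The test runs in time polynomial in $m$ and has advantage at least $c_0-o(1)$ for infinitely many $m$. This contradicts the conjecture and proves (ii).\qed

\section{Conclusions and Future Work}

A few densely sampled slices can guide the completion of all the others even when the tensor has no identifiable decomposition. With graded densities, this gives noise-robust, non-adaptive completion of any order from $\tO(nr+r^2)$ entries. For third-order tensors the bound is optimal up to logarithms when $r\le n$. Under the tensor PCA conjecture, its exponent is also optimal among polynomial-time methods when $n\le r\le n^{3/2}$.

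Three questions remain. First, our sample size grows polynomially in $1/\varepsilon$ and our output need not have low rank, so it is open which further conditions allow exact recovery of the factors from a design like ours. Second, we do not know whether the dependence on $\kappa$ can be removed. Third, we have not implemented the algorithm, and its semidefinite programs are large. A practical version would need a cheaper way to maintain the kernel.

\end{document}
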